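# On Amalgamations and the Maximal Halfspace Depth on the Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the maximal halfspace depth of a normalized i.i.d. vector on the probability simplex is determined by the smallest probability $g$ that a sum of components exceeds its mean. For non-increasing densities, the smallest possible depth has exact order $g^2\log\log(1/g)/\log(1/g)$. We also find the sharp relation in the high-dimensional limit, with and without shape constraint, and characterize the distributions whose Tukey median stays deep as the dimension grows.

*Keywords:* Amalgamation, Compositional data, Halfspace depth, Unimodality, Weighted averages

## 1. Introduction

For a random $k$-vector $X$ with distribution $P$, the halfspace depth $HD(\theta,P)$ of Tukey (1975) is the infimum of the probabilities of the closed halfspaces containing $\theta$. Its maximum over $\theta$ is always at least $1/(k+1)$ (Donoho and Gasko, 1992). Bounds that do not depend on $k$ are available under concavity assumptions on $P$; see Grünbaum (1960) and the survey by Nagy et al. (2019).

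Paindaveine and Van Bever (2017) considered the vector $X_k=(V_1,\ldots,V_k)/\sum_{i=1}^kV_i$, where the $V_i$'s are positive and i.i.d. They showed that the centre of the simplex is a deepest point. Their Theorem 2 states that, when $V_1$ has a non-increasing density, the depth of the centre is $P[X_{k1}\ge 1/k]$, so that it tends to $P[V_1\ge E V_1]$. The proof uses that a positive combination of the $V_i$'s is again unimodal at zero, which fails already for two exponential variables. This step is harmless for $k\le3$, but we will see that the statement is false in general: the depth may tend to zero while $P[V_1\ge EV_1]>0$.

A single component is therefore not enough. The next candidates are the sums $X_{k1}+\cdots+X_{km}$, called *amalgamations* in compositional data analysis (Aitchison, 1986). Do these $k-1$ univariate quantities control the maximal depth, uniformly in the dimension and in the distribution? In this paper, we show that they do, and we determine the worst case up to absolute constants. In fixed dimension, one loses a square and a factor $\log/\log\log$. In the limit, the square disappears. If the density is no longer assumed to be monotone, the loss in the limit is exactly a logarithm. As a consequence, we obtain a necessary and sufficient condition for the maximal depth to stay away from zero.

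The underlying problem is to compare arbitrary weights with equal weights. Eaton and Olshen (1972) did so when the threshold is random and unimodal at zero. For Bernoulli variables, the exact optimality of equal weights is studied in Leong et al. (2012), Csóka (2015), Milojević and Sudakov (2026) and arXiv:2612.17934. Our examples show that, for general distributions, equal weights are not optimal even up to a constant factor. For equal weights alone, Kesten and Maller (1994) gave truncated moment criteria for the sign of a random walk to be asymptotically deterministic. To our knowledge, no comparison of the kind proved here was available.

Section 2 fixes the notation and collects the tools. Section 3 contains the depth inequalities and the criterion. Section 4 shows that the inequalities are sharp and mentions some open questions.

## 2. Preliminaries

Let $\mathcal G$ be the set of distribution functions $F$ with $F(0)=0$, and let $\mathcal F$ consist of those that are concave on $(0,\infty)$. By Khintchine's theorem, $F\in\mathcal F$ if and only if $F$ is the distribution function of $RU$, where $R>0$ and $U$ is uniform on $(0,1)$ and independent of $R$.

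Let $V,V_1,V_2,\ldots$ be i.i.d. with distribution function $F\in\mathcal G$ and mean $\nu\le\infty$, and put $\bar V_m=m^{-1}\sum_{i\le m}V_i$. A prime denotes an independent copy. A *weighted average* is a finite sum $\sum w_iV_i$ with $w_i\ge0$ and $\sum w_i=1$. The letters $c,C$ denote positive absolute constants that may change from line to line.

Write $P_{k,F}$ for the distribution of $X_k$ and $\mu_k=(1/k,\ldots,1/k)$. The maximal depth is
$$
d_{k,F}=HD(\mu_k,P_{k,F})=\inf\Big\{P\Big[\sum_{i=1}^k a_iV_i\ge0\Big]:a\ne0,\ \sum_{i=1}^k a_i=0\Big\}.\tag{1}
$$
The $k$ cyclic shifts of $a$ add up to zero, so $d_{k,F}\ge1/k$. Since zero coefficients are allowed, $d_{k,F}$ is non-increasing in $k$, and we denote its limit by $d_{\infty,F}$. The corresponding quantities for amalgamations are
$$
g_{k,F}=\min_{1\le m<k}P\Big[X_{k1}+\cdots+X_{km}\ge\frac mk\Big],\qquad g_{\infty,F}=\inf_{k\ge2}g_{k,F}.
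$$
The probability above equals $P[\bar V_m\ge\bar V_k]=P[\bar V_m\ge\bar V'_{k-m}]$. Clearly, $d_{k,F}\le g_{k,F}$ and $d_{\infty,F}\le g_{\infty,F}$.

If $\nu=\infty$, the law of large numbers gives $g_{\infty,F}=0$. If $\nu<\infty$, put $q_F^+=\inf_mP[\bar V_m\ge\nu]$ and $q_F^-=\inf_mP[\bar V_m\le\nu]$. For any weighted average $T$, we have $\limsup_nP[T\ge\bar V_n']\le P[T\ge\nu]$. Together with independence, this gives
$$
q_F^+q_F^-\le g_{\infty,F}\le q_F^+,\qquad d_{\infty,F}\le P[T\ge\nu].\tag{2}
$$

We use the following classical facts about a finite sum $S=\sum\xi_i$ of independent random variables. Its variance, when needed, is $\sigma^2>0$, and $\|\cdot\|$ is the Euclidean norm.

**(A)** If $\sum E|\xi_i-E\xi_i|^3\le K\sigma^2$, the distribution function of $S$ is within $K/\sigma$ of the normal one with the same mean and variance (Berry–Esseen; see van Beek, 1972).

**(B)** If some interval of length $\Delta$ contains $S$ with probability at least $1/2$, then $\sum E\min\{1,(\xi_i-\xi_i')^2/\Delta^2\}\le C$ (Esseen, 1968).

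**(C)** If $|\xi_i-E\xi_i|\le B$ for all $i$, the kurtosis of $S$ is at most $\kappa=3+B^2/\sigma^2$. By Hölder's inequality, $P[S>ES]$ and $P[S<ES]$ are then at least $1/(4\kappa)$.

**(D)** If the $\xi_i$'s are positive, then $P[S\le x]\,P[S\ge x+\lambda\|\xi\|]\le e^{-\lambda^2/4}$ for $\lambda>0$. This is the convex distance inequality of Talagrand (1995a, Theorem 4.1.1), because $\sum\xi_i1\{\xi_i\ne y_i\}\ge S-x$ for any nonnegative $y$ with $\sum y_i\le x$.

**(E)** If $\xi_i$ is uniform on $(0,r_i)$, the density of $S$ is at most $\sqrt2/\|r\|$ (Ball, 1986).

**(F)** Two events that are both increasing, or both decreasing, in independent real variables are nonnegatively correlated (Harris, 1960).

We also need an elementary lemma, in which no positivity is assumed.

**Lemma 1.** *(i) Suppose that $p=P[S\ge s]\le1/8$ and that $P[S-\xi_i\ge s-b]\ge1/2$ for all $i$. Then $\sum P[\xi_i>b]\le8p$.*

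*(ii) Let $a,b,t\in\mathbb R$ and $\theta,L>0$. Put $\beta=P[aV>b]$ and $\gamma=\theta at-\log Ee^{\theta\min(aV,b)}$. If $\gamma>0$, then for some $m$,*
$$P[a\bar V_m\ge at]\le e^{-L}+\beta+L\beta/\gamma .$$

**Proof of Lemma 1.** (i) Let $\beta=\sum P[\xi_i>b]$, and let $N$ count the indices with $\xi_i>b$ and $S-\xi_i\ge s-b$. Then $EN\ge\beta/2$ and $EN^2\le\beta+\beta^2$. Hence $p\ge P[N>0]\ge\beta/(4+4\beta)$, which gives the claim.

(ii) By the union bound and Markov's inequality, the probability is at most $m\beta+e^{-m\gamma}$. Take $m=\lceil L/\gamma\rceil$. $\square$

## 3. Main results

Define $\psi(0)=0$ and
$$
\psi(x)=x\,\frac{\log\log(e^e/x)}{\log(e^e/x)},\qquad 0<x\le1 .
$$
The ratio $\psi(x)/x$ is non-decreasing and at most one, and $\psi(x/2)\ge c\psi(x)$. Our first result holds in every dimension.

**Theorem 1.** *For all $k\ge2$ and $F\in\mathcal F$,*
$$c\,g_{k,F}\,\psi(g_{k,F})\le d_{k,F}\le g_{k,F}.$$

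The proof rests on two comparisons between weighted and ordinary averages, one for each tail. For the lower tail, nothing is lost beyond a constant. The argument combines a convex test function with exponential tilting, as in the work on the missing factor in Hoeffding's inequalities (Talagrand, 1995b; Bentkus, 2004).

**Lemma 2.** *There is an absolute constant $C_0\ge2$ such that, for any $F\in\mathcal F$, any weighted average $W=\sum_{i\le n}w_iV_i$ and any $t>0$,*
$$P[\bar V_n\le t]\le C_0\,P[W\le t].$$
*In particular, $P[W\le\nu]\ge1/C_0$ when $\nu<\infty$.*

**Proof of Lemma 2.** We may assume that $P[W\le t]<1/2$. Let $P_\theta$ have density proportional to $e^{-\theta W}$ with respect to $P$. Then $P_\theta[W\le t]$ is continuous in $\theta\ge0$ and tends to one, so it equals $1/2$ for some $\theta>0$.

Under $P_\theta$, the variables $Z_i=\theta w_iV_i$ with $w_i>0$ are independent, with densities $f_i(z)e^{-z}$ where $f_i$ is non-increasing. These densities are non-increasing, so Khintchine's representation gives $E_\theta Z_i^2\le4\operatorname{Var}_\theta Z_i$. Moreover,
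$$
E_\theta Z_i^3-3E_\theta Z_i^2=\int_0^\infty(z-3)z^2e^{-z}\{f_i(z)-f_i(3)\}\,dz\le0 .
$$
Thus $E_\theta|Z_i-E_\theta Z_i|^3\le2E_\theta Z_i^3\le24\operatorname{Var}_\theta Z_i$, and (A) applies with $K=24$.

Let $Z=\theta(W-t)$, $\sigma^2=\operatorname{Var}_\theta Z$ and $\rho=\min(1,1/\sigma)$. By (A), each interval of length one contains $Z$ with $P_\theta$-probability at most $49\rho$. We also have
$$P_\theta[-3000\le Z\le0]\ge\rho/4 .$$
To see this, note that $|E_\theta Z|\le\sigma$, since $Z$ has median zero. If $\sigma<1000$, the bound follows from Chebyshev's inequality. If $\sigma\ge1000$, the approximating normal density exceeds $0.05/\sigma$ on $[-1000,0]$, so (A) gives this interval probability at least $(50-48)/\sigma$.

With $M=Ee^{-Z}$, it follows that
$$
P[W\le t]=M\,E_\theta[e^Z;Z\le0]\ge cM\rho
$$
and
$$
E(1-Z)_+=M\,E_\theta[e^Z(1-Z)_+]\le49M\rho\sum_{j\ge0}(j+1)e^{1-j}=CM\rho .
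$$
Now $\bar V_n$ is the average of the $n$ variables obtained from $W$ by shifting the weights cyclically. By convexity,
$$P[\bar V_n\le t]\le E\big(1-\theta(\bar V_n-t)\big)_+\le E(1-Z)_+,$$
and the inequality follows. For the last claim, fix $t>\nu$, let $n\to\infty$ by appending zero weights, and then let $t\downarrow\nu$. $\square$

For the upper tail, the number of terms in the ordinary average has to be chosen, and the loss is unbounded.

**Lemma 3.** *For any $F\in\mathcal F$, any weighted average $T$ and any $t>0$,*
$$P[T\ge t]\ge c\,\psi\Big(\inf_{m\ge1}P[\bar V_m\ge t]\Big).$$

**Proof of Lemma 3.** Let $p=P[T\ge t]$ and let $q$ be the infimum. If $p=0$, then $P[V\ge t]=0$ and $q=0$. We may therefore assume that $p$ is positive and smaller than a suitable absolute constant. Put $L=\log(1/p)$, and write $T=\sum_{i\le n}\xi_i$ with $\xi_i=w_iV_i$ and $w_i>0$. Define $x$ by $P[T\le x]=1/10$, and let $\Delta=t-x>0$.

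*Step 1: truncation.* We have $P[x\le T\le t]\ge4/5$. Condition on the summands other than $\xi_i$. Since $\xi_i$ has a non-increasing density, we get $P[\xi_i\le\Delta]\ge4/5$. Hence $P[T-\xi_i\ge t-2\Delta]\ge7/10$, and Lemma 1(i) yields
$$
\sum\beta_i\le8p,\qquad\beta_i=P[\xi_i>2\Delta].\tag{3}
$$
Let $\eta_i=\min(\xi_i,2\Delta)$, $T^*=\sum\eta_i\le T$ and $\sigma^2=\operatorname{Var}T^*$. By (B), $\sigma\le C\Delta$. Since $P[x\le T^*\le t]>1/4$, Chebyshev's inequality gives $|t-ET^*|\le\Delta+2\sigma$.

*Step 2: values above $t$.* We use the stopping argument of Hoffmann-Jørgensen (1974). Let $M_j=\sum_{i\le j}(\eta_i-E\eta_i)$ and $s=\Delta+4\sigma$. Fix $r\ge0$, and consider the event that $j$ is the first index after $r$ with $M_j-M_r\ge s$. The remainder $M_r+M_n-M_j$ is independent of this event. It is at least $-2\sigma$ with probability at least $3/4$, in which case $T^*\ge t$. Summing over $j$ gives
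$$P\Big[\max_{j>r}(M_j-M_r)\ge s\Big]\le2p .$$
The increments of $M$ are at most $2\Delta$. Restarting at the successive passage times therefore yields $P[M_n\ge j(s+2\Delta)]\le(2p)^j$. So, for an absolute constant $K$, we have $P[T^*\ge t+jK\Delta]\le(2p)^j$ for all $j\ge1$. With $\theta=\sqrt L/\Delta$,
$$
E\big[e^{\theta(T^*-t)};T^*\ge t\big]\le pe^{K\sqrt L}+\sum_{j\ge1}(2p)^je^{(j+1)K\sqrt L}\le\sqrt p .\tag{4}
$$

*Step 3: values just below $t$.* Let $\varepsilon=L^{-1/4}\le1/2$ and $I=[t-\varepsilon\Delta,t]$. By (D) with $\lambda=1/(2\sqrt\varepsilon)$,
$$P[T\in I,\ \|\xi\|\le\sqrt\varepsilon\Delta]\le10e^{-1/(16\varepsilon)}.$$
Write $\xi_i=R_iU_i$ as in Khintchine's theorem, so that $\|\xi\|\le\|R\|$. Conditioning on $R$ and using (E),
$$P[T\in I,\ \|\xi\|>\sqrt\varepsilon\Delta]\le\sqrt{2\varepsilon}.$$
Since $T^*\le T$, these two bounds and (4) give
$$
Ee^{\theta(T^*-t)}\le e^{-L^{1/4}}+\big(p+10e^{-L^{1/4}/16}+\sqrt2L^{-1/8}\big)+\sqrt p\le L^{-1/10}.\tag{5}
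$$

*Step 4: choice of one weight.* By (5), the numbers $\gamma_i=\theta w_it-\log Ee^{\theta\eta_i}$ add up to at least $(\log L)/10$. In view of (3), some index has $\gamma_i>0$ and $\beta_i/\gamma_i\le80p/\log L$. Lemma 1(ii), with $a=w_i$ and $b=2\Delta$, gives $q\le CpL/\log L$. In particular $q\le\sqrt p$, so that $\psi(q)\le Cq(\log L)/L\le Cp$. $\square$

**Proof of Theorem 1.** Put $g=g_{k,F}$. After rescaling, any sum in (1) has the form $T-W$, where $T$ and $W$ are independent weighted averages with fewer than $k$ terms. Choose $t>0$ with $P[W\le t]=g/(2C_0)$. By Lemma 2, $P[\bar V_m\le t]\le g/2$ for every $m\ge k$. For $m<k$,
$$
g\le P[\bar V_m\ge\bar V_k]\le P[\bar V_m\ge t]+P[\bar V_k\le t].
$$
Thus $P[\bar V_m\ge t]\ge g/2$ for all $m\ge1$. Lemma 3 then gives
$$P[T\ge W]\ge P[T\ge t]\,P[W\le t]\ge c\,g\,\psi(g).\qquad\square$$

In the high-dimensional limit, the square is no longer lost, and the shape constraint can be removed at a small cost.

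**Theorem 2.** *(i) For all $F\in\mathcal F$, $\ c\,\psi(g_{\infty,F})\le d_{\infty,F}\le g_{\infty,F}$.*

*(ii) For all $F\in\mathcal G$, $\ c\,g_{\infty,F}/\log(e/g_{\infty,F})\le d_{\infty,F}\le g_{\infty,F}$, where the lower bound is read as zero if $g_{\infty,F}=0$.*

**Proof of Theorem 2.** (i) We may assume that $\nu<\infty$. With $T$ and $W$ as above, Lemmas 2 and 3 and (2) give
$$P[T\ge W]\ge P[T\ge\nu]\,P[W\le\nu]\ge c\,\psi(q_F^+)\ge c\,\psi(g_{\infty,F}).$$

(ii) The sums in (1) do not change when the $V_i$'s are shifted, so we assume that zero is a median of $V$. Let $S=\sum_{i\le k}\xi_i$, where $\xi_i=a_iV_i$, $a_i\ne0$ and $\sum a_i=0$. Put $p=P[S\ge0]\ge1/k$ and $L=\log(1/p)$. We may assume that $p$ is small.

Any lower quartile of $S$ is negative, so after rescaling we have $P[S<-1]\le1/4\le P[S\le-1]$. Since $P[\xi_i\le0]\ge1/2$, this implies $P[S-\xi_i\ge-1]\ge1/2$. By Lemma 1(i), the numbers $\beta_i=P[\xi_i>1]$ satisfy $\sum\beta_i\le8p$.

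Let $Y_i=e^{\min(\xi_i,1)}$ and $Y=\prod Y_i\le e^S$. We have $EY_i\ge1/2$ and $|Y_i-Y_i'|\le e\min(1,|\xi_i-\xi_i'|)$. As $P[-1\le S\le0]\ge1/2$, fact (B) gives $\sum\operatorname{Var}Y_i\le C$. Hence
$$EY^2\le(EY)^2\prod(1+4\operatorname{Var}Y_i)\le C(EY)^2 .$$
By the Cauchy–Schwarz inequality,
$$
EY\le E[e^S;S<0]+\sqrt{p\,EY^2}\le\frac34+\frac1{4e}+C\sqrt p\,EY .
$$
For small $p$, it follows that $EY\le e^{-1/10}$. Consequently, the numbers
$$z_i=\log EY_i+\frac{\beta_i}{160p}+\frac1{20k}$$
have a nonpositive sum.

Let $t=\min\{z_i/a_i:a_i>0\}$. Then $\sum(z_i-ta_i)\le0$, and the terms with $a_i>0$ are nonnegative. So the inequality $z_i\le ta_i$ holds for some index with $a_i<0$, and also for some index with $a_i>0$. For both indices, $\gamma_i=ta_i-\log EY_i>\beta_i/(160p)$. Lemma 1(ii), with $\theta=b=1$, then provides $m$ and $n$ such that
$$
g_{\infty,F}\le P[\bar V_m\ge\bar V_n']\le P[\bar V_m\ge t]+P[\bar V_n\le t]\le CpL .
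$$
In particular $g_{\infty,F}\le\sqrt p$, so that $g_{\infty,F}/\log(e/g_{\infty,F})\le Cp$. $\square$

Theorem 2 reduces the question of whether the Tukey median stays deep to a question about a random walk. The random walk part of the next result is in essence due to Kesten and Maller (1994). We include a short proof of the form we need.

**Theorem 3.** *Let $F\in\mathcal G$. Then $\inf_kHD(\mu_k,P_{k,F})>0$ if and only if*
$$
\limsup_{x\to\infty}\frac{x\,E(V-x)_+}{E[\min(V,x)^2]}<\infty .\tag{6}
$$

**Proof of Theorem 3.** Both statements hold if $V$ is constant, and both fail if $\nu=\infty$, so we exclude these cases. Put $r(x)=E(V-x)_+$ and $u(x)=E[\min(V,x)^2]$.

For $x\ge\nu$ with $r(x)>0$, let $m=\lceil x/r(x)\rceil\le2x/r(x)$. Truncation at $x$ and Chebyshev's inequality give
$$
d_{\infty,F}\le P[\bar V_m\ge\nu]\le mP[V>x]+\frac{u(x)}{m\,r(x)^2}\le\frac{3u(x)}{x\,r(x)} .
$$
Hence (6) is necessary.

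Conversely, assume (6). The function $v(x)=\operatorname{Var}\min(V,x)$ is continuous, non-decreasing, eventually positive and at most $\nu x$. For large $m$, we can thus choose $x_m\to\infty$ with $mv(x_m)=x_m^2$. Since $u\le v+\nu^2$, both $mP[V>x_m]$ and $m\,r(x_m)/x_m$ are bounded by some $K=K(F)$. Let
$$Z_m=x_m^{-1}\sum_{i\le m}\{\min(V_i,x_m)-E\min(V,x_m)\}.$$
This variable has variance one, and its summands lie in $[-\nu/x_m,1]$. By (C) and (F),
$$
P[\bar V_m\le\nu]\ge P\Big[Z_m\le0,\ \max_{i\le m}V_i\le x_m\Big]\ge\frac{(1-K/m)^m}{16}.
$$
We also have $P[\bar V_m\ge\nu]\ge P[Z_m>K]$. Any subsequential limit of $Z_m$ is infinitely divisible, with Lévy measure carried by $(0,\infty)$. It has variance one because $EZ_m^4\le4$. Such a law is unbounded above (Sato, 1999, Section 24), so $\liminf_mP[Z_m>K]>0$.

Finally, $P[\bar V_m\ge\nu]$ and $P[\bar V_m\le\nu]$ are positive for each fixed $m$. Hence $q_F^+q_F^->0$, and we conclude by (2) and Theorem 2(ii). $\square$

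Condition (6) holds whenever $V$ has a finite variance. If $1-F$ is regularly varying with index $-\alpha$, Karamata's theorem shows that (6) holds exactly when $\alpha>1$. For example, the decreasing density proportional to $(e+x)^{-2}\log^{-2}(e+x)$ has a finite mean, and
$$d_{k,F}\to0,\qquad\text{whereas}\qquad P[X_{k1}\ge1/k]\to P[V\ge\nu]>0 .$$
This is the counterexample announced in the introduction.

Moments of order less than two do not suffice for (6), even in $\mathcal F$. Let $V=RU$, with $P[R=b_j]$ proportional to $j!/b_j^2$, where $b_j=2^{j^2}$ for $j\ge1$. All such moments are finite. However, at $x=b_j/\sqrt j$ with $j\ge4$, we have $x\,r(x)\ge c\,j!/\sqrt j$ and $u(x)\le C(j-1)!$.

## 4. Extremal examples

The upper bound in Theorem 1 cannot be improved. Indeed, if $1-F(x)=(1+x)^{-\alpha}$ and $\alpha\to0$, then $P_{k,F}$ converges to the uniform distribution on the vertices, so both $d_{k,F}$ and $g_{k,F}$ tend to $1/k$. The three lower bounds are sharp as well.

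**Theorem 4.** *Let $p>0$ be small enough and put $L=\log(1/p)$.*

*(i) There is $F\in\mathcal G$ with $g_{\infty,F}\ge cpL$ and $d_{\infty,F}\le3p$.*

*(ii) There is $F\in\mathcal F$ with $g_{\infty,F}\ge cpL/\log L$ and $d_{\infty,F}\le5p$.*

*(iii) There are $k$ and $F\in\mathcal F$ with $g_{k,F}\ge cpL/\log L$ and $d_{k,F}\le6p^2L/\log L$.*

By Theorems 1 and 2, all six inequalities are then equalities up to absolute constants.

**Proof of Theorem 4.** (i) Let $V=2+Y$, where $Y$ equals $-1$, $0$ or $1/(2p)$ with probabilities $1/2$, $1/2-p$ and $p$. Then $EY=0$. We bound $P[\bar Y_m\ge0]$ from below in three ranges.

- If $m\le L/4$, all terms vanish with probability at least $3^{-m}\ge\sqrt p$.
- If $L/4\le m\le1/(2p)$, one positive term suffices, and this has probability at least $mp/2$.
- If $m\ge1/(2p)$, fact (C) applies with $\kappa\le5$.

Also, $P[\bar Y_m\le0]\ge(1-p)^m\ge1/2$ for $m\le1/(2p)$, and (C) covers larger $m$. By (2), $g_{\infty,F}\ge cpL$.

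Now take $T$ with weights proportional to $(p/2)^i$, $1\le i\le\lceil\log_2(1/p)\rceil$. Then $T<\nu$ whenever the first nonzero $Y_i$ in this range equals $-1$. So $d_{\infty,F}\le P[T\ge\nu]\le2p+p$.

(ii) Let $\varepsilon=L^{-5}$ and $Y=RU$, where $R=b$ with probability $p$ and $R=1$ otherwise. We choose $b$ so that $EY=1-\varepsilon$, which gives $1/2\le pb\le1$. Put $\sigma^2=\operatorname{Var}Y\ge pb^2/12$. We claim that
$$
P[\bar Y_m>EY]\ge cpL/\log L\qquad\text{for all }m.\tag{7}
$$
If $m\le L/(10\log L)$, all terms exceed $1-\varepsilon$ with probability at least $\varepsilon^m\ge\sqrt p$. If $L/(10\log L)\le m\le1/(4p)$, some term exceeds $b/2\ge m$ with probability at least $mp/4$. If $m\ge1/(4p)$, fact (C) applies with $\kappa\le51$. This proves (7).

We now add two rare components. For an integer $N$, let
$$V=(R+\sigma\sqrt N\,J)\,U,$$
where $J$ is independent of $(R,U)$ and equals $L^3$ with probability $pL^3/N$, equals $2L/p$ with probability $p/N$, and vanishes otherwise. Then $F\in\mathcal F$, and
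$$\nu=EY+\sigma\delta/\sqrt N,\qquad\delta=L+pL^6/2\in[L,2L].$$
The event $\bar V_m\ge\nu$ reads
$$
\frac1{\sigma\sqrt N}\sum_{i\le m}(Y_i-EY)+\sum_{i\le m}J_iU_i\ge\frac{m\delta}N .\tag{8}
$$
We keep $p$ fixed, take $N$ large, and show that $q_F^+\ge cpL/\log L$.

- Let $m\le N/L^2$. Then (8) holds as soon as $\sqrt m(\bar Y_m-EY)/\sigma\ge2$. By the central limit theorem, this has probability at least $1/50$ for $m\ge m_0(p)$. For the finitely many smaller $m$, we use (7) and the fact that $P[\bar V_m\ge\nu]\ge P[\bar Y_m\ge\nu]\to P[\bar Y_m>EY]$ as $N\to\infty$.
- Let $N/L^2\le m\le N/(2p)$. If $m\le NL$, the second sum in (8) reaches $m\delta/N$ as soon as one index has $J_i=L^3$ and $U_i\ge1/2$. If $m\ge NL$, it does so as soon as one index has $J_i=2L/p$ and $U_i\ge1/2$. In either case, this has probability at least $1-e^{-pL/2}$. The first sum is nonnegative with probability at least $c$, by (C). By (F), the event (8) has probability at least $cpL$.
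- Let $m\ge N/(2p)$. With $B=2\sigma\sqrt NL/p$, we have $V\le2B$ and $\operatorname{Var}V\ge pB^2/(12N)$. So (C) applies with $\kappa\le99$.

Since $q_F^-\ge1/C_0$ by Lemma 2, (2) gives $g_{\infty,F}\ge cpL/\log L$.

For the depth, let $V_0$ be a further copy of $V$ and put $\omega=L^6/2$. Let $T$ be the weighted average proportional to $\omega V_0+(\sqrt N/\sigma)\bar V_N$. With $G=\sqrt N(\bar Y_N-EY)/\sigma$, the event $T\ge\nu$ is
$$
\omega(V_0-\nu)+G+\sum_{i=1}^NJ_iU_i\ge\delta .\tag{9}
$$
For large $N$, outside an event of probability at most $4p$, we have $V_0=U_0$, $G\le L/2$, and $J_i\ne2L/p$ for $1\le i\le N$. Recall that $\nu\ge1-\varepsilon$, $\omega\varepsilon=L/2$ and $\delta\ge L$. In this case, (9) implies
$$
\omega(1-U_0)\le H,\qquad\text{where } H=L^3\sum_{i=1}^NU_i1\{J_i=L^3\}.
$$
As $U_0$ is independent of $H$, this has probability at most $EH/\omega=p$. Therefore $d_{\infty,F}\le P[T\ge\nu]\le5p$.

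(iii) Put $q=pL/\log L$. Let the $Y_i$'s now be i.i.d. with the bounded distribution constructed in (ii), and keep the notation $\nu$ for its mean. Thus $P[\bar Y_m\ge\nu]\ge cq$ for all $m$. Moreover, some weighted average $T$ of a fixed number $r$ of the $Y_i$'s satisfies $P[T\ge\nu]\le5p$.

Declare each index $i\le k$ *exceptional*, independently, with probability $\log(1/q)/k$. Let $V_i=k^{3/4}U_i$ for exceptional indices, with new uniform variables $U_i$, and let $V_i=Y_i$ otherwise. The resulting distribution function $F_k$ is a mixture of two elements of $\mathcal F$, so it belongs to $\mathcal F$. We let $k\to\infty$ with $p$ fixed. The probability that no index is exceptional tends to $q$.

Consider $P[\bar V_m\ge\bar V'_{k-m}]$ along any sequence $m=m_k$. After passing to a subsequence, one of three cases occurs.

- If $m$ is constant, the probability tends to $P[\bar Y_m\ge\nu]\ge cq$.
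- If $k-m$ is constant, it tends to $P[\bar Y_{k-m}\le\nu]\ge1/C_0$.
- If $m$ and $k-m$ both diverge, its lower limit is at least $q/2$. This follows from the central limit theorem on the event that no index is exceptional.

Hence $g_{k,F_k}\ge cq$ for large $k$.

Next, split the indices into three blocks of sizes $r$, $\lfloor k^{9/10}\rfloor$ and $n=k-r-\lfloor k^{9/10}\rfloor$. Let $A_1$ be the average of the $V_i$'s over the first block with the weights of $T$. Let $A_2$ and $A_3$ be their ordinary averages over the other two blocks. Then
$$S=k^{-1/3}A_1+(1-k^{-1/3})A_2-A_3$$
is one of the sums in (1). With probability tending to one, the first two blocks contain no exceptional index. Let $H_k$ be the sum of the $U_i$'s over the exceptional indices of the third block. We have
$$A_2-\nu=O_P(k^{-9/20}),\qquad A_3-\nu=k^{3/4}H_k/n+O_P(k^{-1/2}),$$
so that
$$
k^{1/3}S=T-\nu-(k^{13/12}/n)\,H_k+o_P(1).
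$$
The variable $H_k$ is independent of $T$. It converges in total variation to a nonnegative compound Poisson variable with mass $q$ at zero. Since $k^{13/12}/n\to\infty$ and $T$ has no atoms,
$$P[S\ge0]\to q\,P[T\ge\nu]\le5pq .$$
Thus $d_{k,F_k}\le6pq$ for large $k$. $\square$

Some questions remain open. We do not know whether Theorem 1 has an analogue for all $F\in\mathcal G$, since our proof of Lemma 2 relies on the monotonicity of the density. We have not tried to optimize the constants, and those given by the proofs are too small for numerical use. Finally, our counterexamples to the identity $d_{k,F}=P[X_{k1}\ge1/k]$ need $k$ to be large, and none of them is a Dirichlet distribution. It would be interesting to find the smallest $k$ for which this identity fails in $\mathcal F$.
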